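# A SHORT PROOF OF HELTON'S OPTIMALITY TEST AND OF HIS TOEPLITZ CORONA CRITERION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\mathfrak A$ be the algebra of functions continuous on the closed unit disk and analytic on its interior $\mathbf D$. Poreda [9] showed how to recognize a best uniform approximation $f_0\in\mathfrak A$ to a continuous function $k\notin\mathfrak A$ on the circle $\mathbf T$: the error $k-f_0$ has constant modulus and negative winding number. Helton [5] extended this test to nonlinear problems, and the question of its stability led him to a generalization of the Toeplitz Corona theorem.

The main purpose of this article is to give a short, self-contained proof of Helton's test. A second, independent purpose is to prove his Corona criterion by elementary means.

Let $\Gamma(z,w)$ be a real function on $\mathbf T\times\mathbf C$. We assume that $\Gamma$ and its first partial derivatives in $\operatorname{Re}w$ and $\operatorname{Im}w$ are jointly continuous. The problem is

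$$\text{(OPT)}\qquad \text{minimize}\quad J(f)=\max_{z\in\mathbf T}\Gamma(z,f(z))\quad\text{over } f\in\mathfrak A .$$

Call $f_0$ a *local optimum* if $J(f)\ge J(f_0)$ throughout a sup norm neighborhood of $f_0$ in $\mathfrak A$. Call it a *strict* local optimum if equality holds there only for $f=f_0$. We write $\operatorname{wno}$ for the winding number about $0$. The main theorem of [5], Theorem 1.1 there, is the following.

**THEOREM 1.1.** *Let $f_0\in\mathfrak A$, and suppose that $a(z)=\frac{\partial\Gamma}{\partial w}(z,f_0(z))$ has no zero on $\mathbf T$. Then $f_0$ is a strict local optimum for* (OPT) *if and only if*

(1) *$\Gamma(z,f_0(z))$ is constant on $\mathbf T$, and*

(2) $\operatorname{wno}a>0$.

*If either condition fails, then $f_0$ is not even a local optimum.*

The proof in [5] takes $\Gamma$ three times differentiable in $w$ and has three parts. Necessity of (1) is imported from Helton and Howe [6]. Necessity of (2) rests on an approximation theorem of Poreda, reproved by Gamelin, Garnett, Rubel and Shields [4]. Sufficiency comes from counting the winding numbers of first variations. That count excludes first order descent, but more is needed to handle variations with zeros on $\mathbf T$ and to control a whole neighborhood of $f_0$. Later work includes the textbook account of Helton and Merino [8], and global results under geometric hypotheses on the sublevel sets of $\Gamma$, due to Helton and Marshall [7] and Whittlesey [14].

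In §2 a single function $u=z^{-n}e^{p}$, with $p$ a polynomial, does the work of all three parts. Either $u\in\mathfrak A$, and $-u$ is a direction of descent, or $1/u\in\mathfrak A$ vanishes at the origin. In the second case every nonzero perturbation of $f_0$ is *exactly* a positive multiple of $u$ at some point of $\mathbf T$. So there is no separate flatness theorem, no counting of zeros and no Taylor remainder. The tools are the Weierstrass approximation theorem and the open mapping theorem.

Two of the ideas are old. Working on the set where the maximum is attained goes back to Kolmogorov's criterion for best approximation. Matching a continuous argument by that of an analytic function is the device of [9], [4] and [5]. The simplification lies in combining them into one dichotomy and in the treatment of the second case. Our detailed comparison is with [5]; the proofs in [4], [7] and [8] were not at hand for a line by line comparison.

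For the Corona theorem, let $P$ be the orthogonal projection of $L^2$ onto $H^2$, and let $T_\phi x=P(\phi x)$ for $x\in H^2$. For $N$-tuples write $b\cdot h=\sum b_jh_j$ and $|h|^2=\sum|h_j|^2$. For a bounded positive operator $\tau$ put

$$\lambda_k(\tau)=\inf_{\dim V=k}\ \max_{x\in V,\ \|x\|=1}\langle\tau x,x\rangle .$$

This is the $k$th smallest eigenvalue of $\tau$, where the bottom of the essential spectrum counts as an eigenvalue of infinite multiplicity. Here is the special case of Theorem 3.1 in which the data have no poles.

**COROLLARY 1.2.** *Let $b\in H^\infty(\mathbf C^N)$ and let $\nu\ge0$ be an integer. There is an $h\in H^\infty(\mathbf C^N)$ with $\|h\|_\infty\le1$ for which $b\cdot h$ is a Blaschke product of degree at most $\nu$ if and only if $\lambda_{\nu+1}\big(\sum T_{b_j}T_{b_j}^*\big)\ge1$.*

The case $\nu=0$ is the Toeplitz Corona theorem; see Arveson [2], Schubert [11] for the sharp constant, and [10] for an approach by duality. Helton obtains the general case from the indefinite metric Beurling–Lax theorem of [3]. Treil and Volberg [13] reach related results through a fixed point theorem. In §3 we use only an eigenvector of a finite matrix and Montel's theorem. This recovers Theorems 4.2 and 4.2′ of [5]. We do not treat Theorem 4.3 of [5], on uniqueness and parametrization of the solutions.

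## 2. THE TEST FOR A LOCAL OPTIMUM

*Proof of Theorem* 1.1. Put $\gamma=J(f_0)$ and $M=\{z\in\mathbf T:\Gamma(z,f_0(z))=\gamma\}$. Define

$$n=\operatorname{wno}a\quad\text{if } M=\mathbf T,\qquad\qquad n=0\quad\text{if } M\ne\mathbf T .$$

Conditions (1) and (2) together say precisely that $n>0$.

The function $z^{-n}a$ has a continuous argument $\varphi$ on $M$, because either its winding number is zero or $M$ lies in a proper closed arc. Extend $\varphi$ continuously to $\mathbf T$. Every real trigonometric polynomial is the imaginary part of a polynomial in $z$, so the Weierstrass theorem gives a polynomial $p$ with $|\varphi+\operatorname{Im}p|<\pi/2$ on $\mathbf T$. Set

$$u=z^{-n}e^{p},\qquad G(z,t)=\Gamma\big(z,f_0(z)+t\,u(z)\big)\qquad(z\in\mathbf T,\ t\in\mathbf R).$$

Then $\frac{\partial G}{\partial t}(z,0)=2\operatorname{Re}\big(a(z)u(z)\big)>0$ on the compact set $M$. Since $\partial G/\partial t$ is continuous, there are a $\delta>0$ and an open set $U$, with $M\subset U\subset\mathbf T$, such that

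$$t\mapsto G(z,t)\ \text{ is strictly increasing on }[-\delta,\delta]\text{ for each }z\in U. \tag{2.1}$$

*Suppose $n\le0$.* Then $u\in\mathfrak A$. For all small $t>0$ we have $G(z,-t)<\gamma$ on $\mathbf T$. On $U$ this follows from (2.1). On the compact set $\mathbf T\setminus U$, where $G(z,0)<\gamma$, it follows from continuity. Thus $J(f_0-tu)<\gamma$, and $f_0$ is not a local optimum.

*Suppose $n>0$.* Then $M=U=\mathbf T$. Take any $h\in\mathfrak A$ with $0<\|h\|_\infty\le\delta\min_{\mathbf T}|u|$, and put

$$F=h/u=z^ne^{-p}h .$$

This function belongs to $\mathfrak A$, vanishes at $0$, and is not constant. Let $t$ be the largest real number in the compact set $F(\overline{\mathbf D})$. Since $F(\mathbf D)$ is open and contains $0$, we have $t>0$ and $t\notin F(\mathbf D)$. So $t=F(\zeta)$ for some $\zeta\in\mathbf T$. In other words $h(\zeta)=t\,u(\zeta)$, and $t\le\delta$ by the bound on $h$. Now (2.1) gives

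$$J(f_0+h)\ \ge\ G(\zeta,t)\ >\ G(\zeta,0)=\gamma .$$

Thus $f_0$ is a strict local optimum. Q.E.D.

REMARKS. (1) The proof needs $a\ne0$ only on $M$. For $\Gamma=|k(z)-w|^2$ with continuous $k\notin\mathfrak A$ this is automatic, since $a=-\overline{(k-f_0)}$. Here $J$ is convex, so local optima are global, and Poreda's theorem follows.

(2) Theorem 1.1 concerns scalar functions, here as in [5]. The extension to $\mathbf C^N$-valued functions in Theorem 2.4 of [5] has to be read as a first order test. For example, let

$$\Gamma(z,w_1,w_2)=|1+z(w_1+w_2)|^2e^{-|w_1-w_2|^2},\qquad f_0=(0,0).$$

Then $\Gamma(z,f_0)\equiv1$ and both partial derivatives at $f_0$ equal $z$, so the conditions of that theorem hold. Nevertheless $\Gamma(z,t,-t)=e^{-4t^2}<1$ for every real $t\neq0$.

## 3. A CORONA THEOREM

Let $A=(a_1,\dots,a_N)$, where each $a_j$ is an $H^\infty$ function divided by a finite Blaschke product. Following [5], define

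$$\mathscr W=H^2+\sum_ja_jH^2,\qquad {}^\#A=\dim(\mathscr W\ominus H^2),\qquad \tau x=\sum_jP_{\mathscr W}\,a_jP(\bar a_jx)\quad(x\in\mathscr W).$$

**THEOREM 3.1.** *Let $A$ be as above, let $\varkappa>0$, let $L$ be an integer, and put $\nu=L+{}^\#A$. The equation*

$$A\cdot h=\varkappa\psi \tag{3.1}$$

*has a solution with $h\in H^\infty(\mathbf C^N)$, $\|h\|_\infty\le1$, $\psi$ continuous on $\mathbf T$, $|\psi|\ge1$ and $\operatorname{wno}\psi\le L$ if and only if*

$$\nu\ge0\qquad\text{and}\qquad\varkappa^2\le\lambda_{\nu+1}(\tau).$$

*In that case $\psi$ can be taken rational and of modulus one on $\mathbf T$.*

This contains Theorem 4.2′ of [5] and does not need its closed range hypothesis.

When the $a_j$ are continuous on $\mathbf T$, Helton's condition number $\varkappa(A)$ is defined as the supremum of $\min_{\mathbf T}|A\cdot h|$ over all $h\in\mathfrak A^N$ such that $\|h\|_\infty<1$, $A\cdot h$ has no zero on $\mathbf T$, and $\operatorname{wno}(A\cdot h)\le0$. It is $0$ if there is no such $h$. The next formula is Theorem 4.2 of [5], stated there for rational $a_j$.

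**COROLLARY 3.2.** *If the $a_j$ of Theorem* 3.1 *are continuous on $\mathbf T$, then $\varkappa(A)^2=\lambda_{{}^\#A+1}(\tau)$.*

We first solve a truncated problem. For $b\in H^\infty(\mathbf C^N)$ put $\tau_b=\sum T_{b_j}T_{b_j}^*$, so that

$$\langle\tau_bx,x\rangle=\sum_j\|P(\bar b_jx)\|^2\qquad(x\in H^2).$$

Let $\mathscr P_m$ be the space of polynomials of degree less than $m$, and let $\tau_{b,m}$ be the compression of $\tau_b$ to $\mathscr P_m$. The lemma below adapts the eigenvector method of Carathéodory–Fejér and Takagi [12] to a row of functions. Its two steps, equality of moduli and a count of zeros, follow the treatment of Schmidt pairs by Adamjan, Arov and Krein [1].

**LEMMA 3.3.** *Let $0\le\nu<m$ and $\sigma>0$, and suppose that $\sigma^2=\lambda_{\nu+1}(\tau_{b,m})$ is a simple eigenvalue. Then there are an $h\in\mathfrak A^N$ with $\|h\|_\infty=1$ and a Blaschke product $\beta$ of degree at most $\nu$ such that $b\cdot h-\sigma\beta$ vanishes to order at least $m$ at $0$.*

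*Proof.* Let $x\in\mathscr P_m$ be an eigenvector for $\sigma^2$, and define polynomials $y_j=\sigma^{-1}P(\bar b_jx)$. The eigenvalue equation reads

$$b\cdot y-\sigma x\in z^mH^2. \tag{3.2}$$

Hence for every $k\ge0$,

$$\sigma\sum_j\langle z^ky_j,y_j\rangle=\sum_j\langle z^ky_j,\bar b_jx\rangle=\langle z^k\,b\cdot y,x\rangle=\sigma\langle z^kx,x\rangle .$$

So the real functions $|y|^2$ and $|x|^2$ have the same Fourier coefficients, and $|y|=|x|$ on $\mathbf T$.

Let $\alpha_1,\dots,\alpha_d$ be the zeros of $x$ in $\mathbf D$, with multiplicity, and let $\beta$ be their Blaschke product. Then $x=\beta q$, where $q$ is a polynomial without zeros in $\mathbf D$. The rational function $h=y/q$ has no poles in $\mathbf D$. It has none on $\mathbf T$ either, since $|h|=1$ there off a finite set. Dividing (3.2) by $q$ shows that $b\cdot h-\sigma\beta$ vanishes to order at least $m$ at $0$.

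It remains to show that $d\le\nu$. Let $r=s/\prod(z-\alpha_i)$, where $s$ is any polynomial of degree at most $d$. The products $rx$ form a $(d+1)$-dimensional subspace of $\mathscr P_m$. Each $r$ is analytic on $|z|\ge1$, including $\infty$, so multiplication by $r$ preserves $(H^2)^\perp$. Therefore $P(\bar b_jrx)=\sigma P(ry_j)$, and

$$\langle\tau_b(rx),rx\rangle\le\sigma^2\sum_j\|ry_j\|^2=\sigma^2\|rx\|^2 .$$

Thus $\tau_{b,m}$ has at least $d+1$ eigenvalues that are $\le\sigma^2$. By simplicity it has exactly $\nu+1$. Q.E.D.

*Proof of Theorem* 3.1. We begin by clearing the poles. Let $B$ be a Blaschke product of least degree such that $b=BA$ is analytic in $\mathbf D$. At each zero of $B$ some $b_j$ is nonzero, so some linear combination $c$ of the $b_j$ is nonzero at all of them. By Hermite interpolation, every $H^2$ function is congruent modulo $BH^2$ to a polynomial multiple of $c$. Hence

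$$B\mathscr W=BH^2+\sum_jb_jH^2=H^2 .$$

It follows that ${}^\#A=\deg B$. Also $\langle\tau x,x\rangle=\langle\tau_bBx,Bx\rangle$ for $x\in\mathscr W$, so $\tau$ and $\tau_b$ are unitarily equivalent.

*Necessity.* Suppose (3.1) has a solution. The $H^\infty$ function $F=b\cdot h$ has continuous boundary values $\varkappa B\psi$, so $F\in\mathfrak A$ and $|F|\ge\varkappa$ on $\mathbf T$. It has ${}^\#A+\operatorname{wno}\psi\le\nu$ zeros in $\mathbf D$. Thus $\nu\ge0$, and $FH^2$ has codimension at most $\nu$ in $H^2$. Every $(\nu+1)$-dimensional subspace of $H^2$ therefore contains a unit vector $x=Fv$ with $v\in H^2$. For this vector,

$$1=\langle Fv,x\rangle=\sum_j\langle h_jv,P(\bar b_jx)\rangle\le\|v\|\,\langle\tau_bx,x\rangle^{1/2}\le\varkappa^{-1}\langle\tau_bx,x\rangle^{1/2}.$$

Hence $\varkappa^2\le\lambda_{\nu+1}(\tau_b)$.

*Sufficiency.* Put $\sigma=\lambda_{\nu+1}(\tau_b)^{1/2}\ge\varkappa$. We perturb $b$ slightly so that the lemma applies. Let $e=(1+z,0,\dots,0)$ and $m>\nu$. In the monomial basis, $\tau_{e,m}$ is positive definite and tridiagonal, with ones next to the diagonal. An eigenvector is determined by its first coordinate, so the eigenvalues are simple.

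For real $t$, the determinant of $\tau_{(1-t)b+te,\,m}$ and the discriminant of its characteristic polynomial are polynomials in $t$. Neither vanishes at $t=1$. So we can choose $t_m\in(0,1/m)$ such that, with $b^{(m)}=(1-t_m)b+t_me$, all eigenvalues of $\tau_{b^{(m)},m}$ are simple and positive. Lemma 3.3 gives $\sigma_m$, $h_m$ and $\beta_m$ with

$$b^{(m)}\cdot h_m-\sigma_m\beta_m=O(z^m)\quad\text{at }0. \tag{3.3}$$

Now let $m\to\infty$. The polynomials are dense in $H^2$, so $\lambda_{\nu+1}(\tau_{b,m})\to\sigma^2$. Since $\tau_{b^{(m)}}\to\tau_b$ in norm, it follows that $\sigma_m\to\sigma$.

By Montel's theorem we may pass to a subsequence on which $h_m\to h$ locally uniformly, with $\|h\|_\infty\le1$. We may also assume that the $\beta_m$ have a fixed degree and that their zeros and unimodular constants converge. A Blaschke factor whose zero tends to a point of $\mathbf T$ tends to a unimodular constant. So $\beta_m$ converges locally uniformly to a Blaschke product $\beta$ of degree at most $\nu$. Taking limits of Taylor coefficients in (3.3) gives

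$$b\cdot h=\sigma\beta. \tag{3.4}$$

Thus $(\varkappa/\sigma)h$ solves (3.1) with $\psi=\beta/B$, and $\operatorname{wno}\psi\le\nu-{}^\#A=L$. Q.E.D.

Corollary 1.2 is the case $B=1$, $\varkappa=1$.

*Proof of Corollary* 3.2. Put $\sigma=\lambda_{{}^\#A+1}(\tau)^{1/2}$. Any $h$ admitted in the definition of $\varkappa(A)$ solves (3.1) with $L=0$ and $\varkappa=\min_{\mathbf T}|A\cdot h|$. Hence $\varkappa(A)\le\sigma$.

For the reverse inequality we may assume $\sigma>0$. Take $h$ and $\beta$ as in (3.4) with $\nu={}^\#A$, and set $h_\rho(z)=\rho\,h(\rho z)$ for $0<\rho<1$. Then $h_\rho\in\mathfrak A^N$, $\|h_\rho\|_\infty<1$, and

$$b(z)\cdot h_\rho(z)=\rho\sigma\beta(\rho z)+\big(b(z)-b(\rho z)\big)\cdot h_\rho(z).$$

Since $b\in\mathfrak A^N$, the right side tends to $\sigma\beta$ uniformly on $\mathbf T$ as $\rho\to1$. So $A\cdot h_\rho$ tends uniformly to $\sigma\beta/B$, which has modulus $\sigma$ and winding number at most $0$. Hence $\varkappa(A)\ge\sigma$. Q.E.D.

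## BIBLIOGRAPHY

1. ADAMJAN, V. M.; AROV, D. Z.; KREIN, M. G., Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR-Sb.*, **15**(1971), 31–73.
2. ARVESON, W., Interpolation problems in nest algebras, *J. Functional Analysis*, **20**(1975), 208–233.
3. BALL, J. A.; HELTON, J. W., A Beurling–Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory, *J. Operator Theory*, **9**(1983), 107–142.
4. GAMELIN, T. W.; GARNETT, J. B.; RUBEL, L. A.; SHIELDS, A. L., On badly approximable functions, *J. Approx. Theory*, **17**(1976), 280–296.
5. HELTON, J. W., Optimization over spaces of analytic functions and the Corona problem, *J. Operator Theory*, **15**(1986), 359–375.
6. HELTON, J. W.; HOWE, R. E., A bang-bang theorem for optimization over spaces of analytic functions, *J. Approx. Theory*, **47**(1986), 101–121.
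7. HELTON, J. W.; MARSHALL, D. E., Frequency domain design and analytic selections, *Indiana Univ. Math. J.*, **39**(1990), 157–184.
8. HELTON, J. W.; MERINO, O., *Classical control using $H^\infty$ methods: theory, optimization, and design*, SIAM, Philadelphia, 1998.
9. POREDA, S. J., A characterization of badly approximable functions, *Trans. Amer. Math. Soc.*, **169**(1972), 249–256.
10. RAGHUPATHI, M.; WICK, B. D., Duality, tangential interpolation, and Toeplitz corona problems, arXiv:0912.2340.
11. SCHUBERT, C. F., The corona theorem as an operator theorem, *Proc. Amer. Math. Soc.*, **69**(1978), 73–76.
12. TAKAGI, T., On an algebraic problem related to an analytic theorem of Carathéodory and Fejér and on an allied theorem of Landau, *Japan. J. Math.*, **1**(1924), 83–93.
13. TREIL, S.; VOLBERG, A., A fixed point approach to Nehari's problem and its applications, *Oper. Theory Adv. Appl.*, **71**(1994), 165–186.
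14. WHITTLESEY, M. A., Polynomial hulls and an optimization problem, arXiv:math/0407023.
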